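# When a Dynamic-Feedback Consensus Controller for Lagrangian Systems Needs Uniform Connectivity: An Exact Criterion for Cut-Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how far the connectivity hypothesis can be relaxed for Wang's adaptive dynamic-feedback controller. The topology switches with a dwell time among finitely many cut-balanced graphs, and the delays are constant. In this setting, single integrators reach consensus whenever connectivity recurs, however long the gaps. We prove that the controller has the same property, for all standard Lagrangian plants and all dwell times, if and only if every set of graphs with disconnected union shares a linear conservation law. When this condition fails, suitably chosen point masses, initial estimates and switching produce unbounded disagreement, even if the gaps $h(t)$ grow arbitrarily slowly. For regularly growing gaps the disagreement is always $o(\sqrt{h(t)})$, and no smaller order is valid. Undirected graphs always meet the condition without delay, but can violate it for every positive delay. For finite sets of directed graphs whose union has a spanning tree, the same conservation law decides whether consensus implies convergence of the positions.

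## I. Introduction

Consensus of uncertain Lagrangian systems is a basic problem in the coordination of robots and vehicles. Many solutions combine the adaptive law of Slotine and Li [2] with a reference velocity built from neighboring states [3], [4]. Wang [1] generates this reference by dynamic feedback. His controller exchanges only physical quantities, and it tolerates constant delays and directed switching. The union of the graphs is required to contain a spanning tree over intervals of uniformly bounded length. Later designs handle time-varying delays, external interaction and missing relative velocities, but keep this uniformity (e.g., [5]–[7]).

Single integrators do not need uniformity when their interactions are reciprocal. It suffices that connectivity keeps recurring [8], [9], even with bounded delays [10]. Shi and Johansson [11] show that robustness to bounded disturbances requires uniform connectivity, whereas robustness to integrable disturbances on bidirectional graphs does not. The error in [1] falls between these cases, since it is square-integrable. Moreover, it enters through its derivative and is produced by the closed loop, so it cannot be chosen freely. To our knowledge, whether uniformity can be dropped in [1] has not been settled.

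In this paper, we settle this question for every finite set of cut-balanced graphs with constant delays. The answer depends on whether the graphs share a conserved quantity. If those used during a gap always do, we obtain a version of the integral-input estimate of [1] whose constant is independent of the length of the gap, and consensus follows. If they do not, switching can sustain a small oscillation and convert it into a net displacement. Over a time $h$, an oscillation of amplitude $A$ moves a group by about $Ah$, but changes the parameter estimates by only $O(A^2h)$. Thus the group can travel far while the controller learns almost nothing. This leads to matching upper and lower bounds on the disagreement.

The construction also applies under the hypotheses of [1]. The theorems there assert that relative positions and velocities tend to zero, while the introduction and conclusion speak of convergence to a common value. We characterize when that stronger statement holds. When it fails, switching alone can make suitable point masses asymptotically follow any path with square-integrable velocity. Unlike the displacements studied in [5], this motion needs no external force.

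## II. Preliminaries

### A. Graph Theory

Let $\mathcal G_S$ be a set of $n_s$ weighted directed graphs on $\mathcal V=\{1,\dots,n\}$, indexed by $\sigma$. An edge $(i,j)$, $i\ne j$, has weight $w_{ij}^\sigma>0$ and means that $i$ receives from $j$. All other weights are zero. The delays $T_{ij}\ge0$ are constant and independent of $\sigma$. Put $T=1+\max T_{ij}$, $d_i^\sigma=\sum_jw_{ij}^\sigma$ and $d_{\max}=\max d_i^\sigma$. The delayed Laplacian and its transform are

$$
(\Lambda_\sigma x)_i(t)=\sum_jw_{ij}^\sigma[x_i(t)-x_j(t-T_{ij})],\qquad
\Lambda_\sigma(p)=\operatorname{diag}(d_i^\sigma)-[w_{ij}^\sigma e^{-pT_{ij}}].
$$

A graph is *cut-balanced* if every vertex set with an outgoing edge also has an incoming edge. Equivalently, the graph is a disjoint union of strongly connected graphs. Bidirectional and weight-balanced graphs are examples. Unions of cut-balanced graphs are cut-balanced, so the word "connected" is unambiguous for them.

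A *family* is a nonempty subset $\mathcal H\subseteq\mathcal G_S$. It is *disconnected* if its union is. Its *root components* are the strongly connected components of the union that have no outgoing edge.

*Definition 1:* A family $\mathcal H$ is *conservative* if some vector $\gamma$, positive on the root components and zero elsewhere, satisfies

$$
\gamma^T\Lambda_\sigma(0)=0,\qquad \gamma^T\Lambda_\sigma(p)\equiv\gamma^T\Lambda_{\sigma'}(p),\qquad\forall\sigma,\sigma'\in\mathcal H. \tag{1}
$$

Distinct exponentials are linearly independent. Hence (1) is a finite system of linear equations in $\gamma$, and it makes the functional

$$
\mathcal I[x](t)=\sum_{i,j}\gamma_iw_{ij}^\sigma\int_{t-T_{ij}}^tx_j(\theta)\,d\theta
$$

independent of $\sigma\in\mathcal H$. Using $\gamma^T\Lambda_\sigma(0)=0$, we obtain

$$
\tfrac{d}{dt}\mathcal I[x]=\gamma^T\Lambda_\sigma x,\qquad\forall\sigma\in\mathcal H. \tag{2}
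$$

Every switching signal $\sigma(t)$ is right-continuous and has some dwell time $T_D>0$. It is *recurrently connected* if the union of its graphs over $[t,\infty)$ is connected for every $t$.

A *gap bound* is a function $h(t)\to\infty$ that, for large $t$, is nondecreasing and satisfies $h(t)\le t/2$ and $h(2t)\le2h(t)$. Such functions can grow arbitrarily slowly. A signal has *gaps bounded by $h$* if its union over $[t-h(t),t]$ is connected for all large $t$.

Solutions of the single-integrator network

$$
\dot x=-\Lambda_{\sigma(t)}x \tag{3}
$$

obey the maximum principle: a group of agents stays in any closed interval that contains its history and all values it receives from outside. Nonnegative solutions also satisfy, for $t'\ge t$ and all $i,j$,

$$
x_i(t')\ge e^{-d_{\max}(t'-t)}\Big[x_i(t)+\int_t^{t'}w_{ij}^{\sigma(\theta)}x_j(\theta-T_{ij})\,d\theta\Big]. \tag{4}
$$

Let $D[x](t)$ be the maximum minus the minimum of $x_i(\theta)$ over $i\in\mathcal V$ and $\theta\in[t-T,t]$. We need the following form of the known convergence results for reciprocal networks [8]–[10]. The proof is the usual argument of enlarging a set of agents.

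*Lemma 1:* Let the graphs be cut-balanced and the signal recurrently connected. There is $\rho<1$ such that every $t_a\ge0$ admits $t_b\ge t_a+1$ with the following properties:

1. $D[x](t_b)\le\rho D[x](t_a)$ for every solution of (3) on $[t_a,t_b]$.
2. $[t_a,t_b)$ splits into at most $3n$ intervals, each of which has length at most $T+T_D$ or uses a disconnected family.

*Proof:* Set $S_1=\{1\}$ and $\theta_1=t_a+T$. For $l<n$, let $\theta_l'\ge\theta_l$ be the first time such that a single graph with an edge between $S_l$ and its complement is active throughout $[\theta_l',\theta_l'+T_D)$. By the dwell-time condition, no edge crosses this cut during $[\theta_l+T_D,\theta_l')$. By cut balance, the graph at $\theta_l'$ has an edge $(j,i)$ with $j\notin S_l$ and $i\in S_l$. Set $S_{l+1}=S_l\cup\{j\}$ and $\theta_{l+1}=\theta_l'+T_D+T$. Then $t_b=\theta_n$ has the second property.

For the first property, normalize the history at $t_a$ to have minimum $0$ and maximum $1$. Replacing $x$ by $1-x$ if necessary, assume $x_1(t_a)\ge1/2$. We claim that $x_i\ge\epsilon_l$ on $[\theta_l-T,\theta_l]$ for $i\in S_l$, where $\epsilon_l>0$ is independent of $t_a$.

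For $l=1$, this follows from (4). Given the claim for $l$, the maximum principle and (4) give $x_i\ge\epsilon_le^{-d_{\max}(2T_D+T)}$ on $[\theta_l-T,\theta_{l+1}]$ for $i\in S_l$. Applying (4) to the edge $(j,i)$ then bounds $x_j$ below on $[\theta_l'+T_D,\theta_{l+1}]$ by a fixed positive multiple of $\epsilon_l$. The claim follows, and we take $\rho=1-\epsilon_n$. ∎

### B. Equations of Motion of Lagrangian Systems

System $i$ has position $q_i\in\mathbb R^m$ and smooth dynamics

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i.
$$

We assume the following standard properties.

*Property 1:* $M_i$ is symmetric and uniformly positive definite, and $\dot M_i-2C_i$ is skew-symmetric.

*Property 2:* $M_i\dot\zeta+C_i\zeta+g_i=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)\vartheta_i$ for a constant unknown vector $\vartheta_i$.

*Property 3:* $C_i$ and $Y_i$ are bounded, uniformly in $q_i$, when their other arguments are bounded.

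Our lower bounds use only *point masses* $\vartheta_i\ddot q_i=\tau_i$, for which $m=1$, $\vartheta_i>0$ and $Y_i=\dot\zeta$.

## III. Consensus Without Uniform Connectivity

Fix $\alpha>0$, and let $\xi_i=\dot q_i+\alpha q_i$ and $s_i=\dot q_i-z_i$. The controller of [1] is

$$
\begin{cases}
\dot z_i=-\alpha\dot q_i-(\Lambda_{\sigma(t)}\xi)_i,\\
\tau_i=-K_is_i+Y_i(q_i,\dot q_i,z_i,\dot z_i)\hat\vartheta_i,\\
\dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i,
\end{cases} \tag{5}
$$

where $K_i$ and $\Gamma_i$ are symmetric and positive definite. Initial histories are continuous. A solution *starts from rest* if $\dot q_i=z_i=0$ on $[-T,0]$. *Consensus* means that $q_i-q_j\to0$ and $\dot q_i\to0$ for all $i,j$.

As in [1], [2], the function

$$
V_i=\tfrac12s_i^TM_is_i+\tfrac12(\hat\vartheta_i-\vartheta_i)^T\Gamma_i^{-1}(\hat\vartheta_i-\vartheta_i)
$$

has derivative $-s_i^TK_is_i$. Thus $s_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat\vartheta_i\in\mathcal L_\infty$. With $\eta_i=z_i+\alpha q_i=\xi_i-s_i$, we have

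$$
\dot\eta=-\Lambda_{\sigma(t)}(\eta+s),\qquad \dot q=-\alpha q+\eta+s, \tag{6}
$$

so solutions exist for all time. If $\dot q_i$ and $\dot z_i$ are bounded, then so is $\dot s_i$ by Properties 1 and 3. In that case Barbalat's lemma gives $s_i\to0$.

**Theorem 1:** Let the graphs in $\mathcal G_S$ be cut-balanced, with connected union.

1. Suppose that every disconnected family is conservative. Then (5) achieves consensus for all plants with Properties 1–3, all gains, all initial conditions and all recurrently connected signals.
2. With or without this condition, gaps bounded by $h$ imply $|q_i-q_j|=o(\sqrt{h(t)})$ for all $i,j$.
3. Suppose that some disconnected family is not conservative. For any scalar gains $K_i,\Gamma_i>0$, there are point masses, initial estimates and a dwell time with the following property. For every gap bound $h$ and every positive function $\beta=o(\sqrt h)$, some signal with gaps bounded by $h$ has a solution satisfying
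$$
\limsup_{t\to\infty}\ \frac{\max_{i,j}|q_i(t)-q_j(t)|}{\beta(t)}=\infty.
$$
This solution starts from rest, and its initial positions can be taken arbitrarily close to zero.

Taking $\beta=1$ in part 3 gives unbounded disagreement. That part is proved in Section IV. The first two parts rest on the next estimate, which adapts the delay functional of [3] to switching weights. Since (6) acts separately on each coordinate, we treat it as scalar.

*Proposition 1:* Suppose that only graphs of a cut-balanced family $\mathcal H$ are active on $[t',t)$. Let $\dot y=-\Lambda_{\sigma}(y+s)$ there, with $y=0$ on $[t'-T,t']$. Then

$$
|y(t)|\le C\sqrt{t-t'}\,\|s\|_{\mathcal L_2[t'-T,t]}.
$$

If $\mathcal H$ is conservative, the factor $\sqrt{t-t'}$ can be omitted. The constant $C$ depends only on $\mathcal G_S$ and the delays.

*Proof:* The flow of (3) does not increase the supremum norm of the history. Hence $|y(t)|\le C\int_{t'-T}^t|s|$, and the Cauchy–Schwarz inequality gives the first bound.

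If $\mathcal H$ is conservative, then $\gamma>0$ by cut balance. Let $x=y+s$, $e_{ij}=x_i(t)-x_j(t-T_{ij})$ and

$$
U=\sum_i\gamma_iy_i^2+\mathcal I[(x_1^2,\dots,x_n^2)].
$$

This functional does not jump at switching instants. By (2),

$$
\dot U=\sum_{i,j}\gamma_iw_{ij}^\sigma(2s_ie_{ij}-e_{ij}^2)\le d_{\max}\sum_i\gamma_is_i^2.
$$

Since $U(t')\le C\|s\|_{\mathcal L_2[t'-T,t']}^2$, integration gives the second bound. ∎

*Proof of Theorem 1, parts 1 and 2:* Let $G=1$ for part 1 and $G=\sqrt h$ for part 2. Take a large $t_a$ and the corresponding $t_b$ from Lemma 1. Compare $\eta$ with the solution of (3) that has the same history at $t_a$.

By superposition and the maximum principle, each interval in Lemma 1 increases the supremum norm of their difference by at most the zero-history response on that interval. In part 1, the intervals that use disconnected families are covered by the conservative case of Proposition 1. In part 2, their portions before time $t$ have length at most $h(t)$. Therefore

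$$
\begin{aligned}
D[\eta](t)&\le D[\eta](t_a)+CG(t)\|s\|_{\mathcal L_2[t_a-T,\infty)},\qquad t\in[t_a,t_b],\\
D[\eta](t_b)&\le\rho D[\eta](t_a)+CG(t_b)\|s\|_{\mathcal L_2[t_a-T,\infty)}.
\end{aligned}
$$

Divide by the nondecreasing function $G$ and iterate over consecutive intervals $[t_a,t_b]$. Since $s\in\mathcal L_2$, we obtain $D[\eta]=o(G)$. The second equation in (6) then gives $q_i-q_j=o(G)$.

In part 1, we also have $\Lambda_\sigma\eta\to0$. The equation

$$
\dot z=-\alpha z-\Lambda_\sigma\eta-(\alpha s+\Lambda_\sigma s)
$$

shows that $z\to0$ and that $\dot z$ is bounded. Hence $\dot q=z+s$ is bounded, $s\to0$, and $\dot q\to0$. ∎

*Corollary 1:* Suppose that all weights are symmetric and all delays equal $T_c$. If $T_c=0$, every family is conservative. If $T_c>0$, the condition in part 1 holds exactly when any two graphs with disconnected union have the same degrees $d_1^\sigma,\dots,d_n^\sigma$.

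*Proof:* The first equation in (1) holds exactly when $\gamma$ is constant on each component of the union. The $j$-th entry of $\gamma^T\Lambda_\sigma(p)$ is then $\gamma_jd_j^\sigma(1-e^{-pT_c})$. ∎

*Remark 1:* Constant degrees also appear in the work of Olshevsky and Tsitsiklis [12], where they ensure polynomial convergence time for discrete-time averaging. Here they decide whether consensus is guaranteed at all.

## IV. Divergence With Nonconservative Switching Topology

The construction behind part 3 also gives the following result, which does not assume cut balance.

**Theorem 2:** Let the union of $\mathcal G_S$ contain a directed spanning tree.

1. If $\mathcal G_S$ is conservative, every solution that reaches consensus has convergent positions.
2. Otherwise, for any scalar gains $K_i,\Gamma_i>0$, there are point masses, initial estimates and a dwell time with the following property. For every locally absolutely continuous $r:[0,\infty)\to\mathbb R$ with $\dot r\in\mathcal L_2$, some signal has a solution that starts from rest, reaches consensus and satisfies $q_i-r\to0$ for all $i$. This signal uses every graph in every interval of a fixed length.

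We prepare the proofs with two propositions. The first selects masses for which the averaged network has an undamped oscillation. The second uses that oscillation to move the network.

Let $\mathcal H$ be nonconservative. Restrict its Laplacians to a root component $R$, and let $\Lambda_{\rm av}$ be their mean. Let $\gamma>0$ span the left kernel of $\Lambda_{\rm av}(0)$. For some choice of $R$ and some $\sigma^*\in\mathcal H$,

$$
\gamma^T\Lambda_{\rm d}(p)\not\equiv0,\qquad\text{where }\Lambda_{\rm d}=\Lambda_{\sigma^*}-\Lambda_{\rm av}. \tag{7}
$$

Indeed, otherwise the vectors $\gamma$ of the root components together would satisfy (1). Relabel so that $R=\{1,\dots,N\}$, and note that $N\ge2$.

Let $\Theta$, $\hat\Theta$ and $K$ be the diagonal matrices of masses, estimates and gains on $R$. With the estimates frozen and an input $\nu$ added, the averaged closed loop is

$$
\dot q=v,\qquad \Theta\dot v-\hat\Theta\dot z=-K(v-z),\qquad \dot z=-\alpha v-\Lambda_{\rm av}\xi+\nu, \tag{8}
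$$

where $\xi=v+\alpha q$. Its characteristic determinant is a constant multiple of $\det\Delta(p)$, where

$$
\begin{aligned}
\Delta(p)&=p^2(\Theta p+K)+(\hat\Theta p+K)[\alpha pI+(p+\alpha)\Lambda_{\rm av}(p)]\\
&=(p+\alpha)(\hat\Theta p+K)[F(p)+\Lambda_{\rm av}(p)],
\end{aligned}
$$

$$
F=\operatorname{diag}(f_i),\qquad f_i(p)=\frac p{p+\alpha}\Big(\alpha+p\,\frac{\vartheta_ip+K_i}{\hat\vartheta_ip+K_i}\Big).
$$

We write $\mathrm i$ for the imaginary unit and use an overline for conjugation.

*Proposition 2:* There are masses $\vartheta_i>0$, real estimates $\hat\vartheta_i^*$ and $\omega>0$ with the following properties. The only characteristic roots in $\operatorname{Re}p\ge0$ are the simple roots $0,\pm\mathrm i\omega$. The right and left null vectors $\phi,\psi$ of $F(\mathrm i\omega)+\Lambda_{\rm av}(\mathrm i\omega)$ satisfy

$$
\gamma^T\Lambda_{\rm d}(\mathrm i\omega)\phi\ne0,\qquad
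\psi^T\overline{\Lambda_{\rm d}(\mathrm i\omega)\phi}\ne0,\qquad
\psi^T\Lambda_{\rm av}(0)\ne0. \tag{9}
$$

*Proof:* *Step 1: the roots.* Begin with $\vartheta_i=\hat\vartheta_i=1$ for $i\ge2$, so that $f_i(p)=p$. Suppose that $\operatorname{Re}p\ge0$ and that rows $2,\dots,N$ of $(pI+\Lambda_{\rm av}(p))x$ vanish. Each $|x_i|$ with $i\ge2$ is then at most a weighted average of the moduli at its neighbors. Strong connectivity gives $\max_i|x_i|=|x_1|$.

Hence the principal block indexed by $2,\dots,N$ is invertible. The solution $x(p)$ with $x_1=1$ is analytic near the closed right half-plane. It satisfies $|x_i(p)|\le1$ on that half-plane, and $x(0)=1_N$.

The function $S(p)=(\Lambda_{\rm av}(p)x(p))_1$ is therefore bounded there. It vanishes at zero and is nonnegative for real $p\ge0$. Thus

$$
B(p)=\alpha+(p+\alpha)S(p)/p
$$

is analytic and bounded on the closed right half-plane, with $B(0)\ge\alpha$. By the Schur complement formula, $\det\Delta(p)$ equals $p\chi(p)$ times a factor with no zeros there, where

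$$
\chi(p)=\vartheta_1p^2+K_1p+(\hat\vartheta_1p+K_1)B(p).
$$

For small $\omega>0$, write $B(\mathrm i\omega)=B_1+\mathrm iB_2$. We obtain $\chi(\pm\mathrm i\omega)=0$ by setting

$$
\hat\vartheta_1=-\frac{K_1(1+B_2/\omega)}{B_1},\qquad
\vartheta_1=\frac{K_1B_1-\hat\vartheta_1\omega B_2}{\omega^2}.
$$

As $\omega\to0$,

$$
\hat\vartheta_1\to-\frac{K_1(1+B'(0))}{B(0)},\qquad \vartheta_1\omega^2\to K_1B(0)>0. \tag{10}
$$

Any zero of $\chi$ with $\operatorname{Re}p\ge0$ satisfies $\vartheta_1|p|^2\le C(1+|p|)$, and hence $|p|=O(\omega)$. Also, $\chi(\omega\zeta)\to K_1B(0)(\zeta^2+1)$ uniformly on compact sets. By Hurwitz's theorem, for small $\omega$ the only such zeros are $\pm\mathrm i\omega$, and they are simple.

Normalize $\phi_1=\psi_1=1$. The last $N-1$ rows and columns show that $\phi\to1_N$ and $\psi\to\gamma/\gamma_1$ as $\omega\to0$. Fix $\omega$ so small that these vectors have no zero entry, $\vartheta_1\ne\hat\vartheta_1$, and $\gamma^T\Lambda_{\rm d}(\mathrm i\omega)\ne0$. The last requirement can be met by (7) and analyticity.

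*Step 2: the inequalities (9).* Regard $f=(f_2,\dots,f_N)$ as a free variable in a small complex ball about $\mathrm i\omega1_{N-1}$. A unique value $f_1(f)$ makes $\operatorname{diag}(f_1,f)+\Lambda_{\rm av}(\mathrm i\omega)$ singular. This value and the normalized null vectors are holomorphic in $f$.

Let $W$ be the principal block of this matrix indexed by $2,\dots,N$. The last $N-1$ entries of $\partial\phi/\partial f_j$ are $-\phi_j$ times the column of $W^{-1}$ indexed by $j$. These derivatives and $\phi$ itself span $\mathbb C^N$. Consequently, the values of $\phi(f)$ span $\mathbb C^N$. The same holds for $\psi(f)$.

It follows that the first and third expressions in (9) are not identically zero. Suppose that the second were. Comparing Taylor coefficients in $f$ and $\bar f$ would give

$$
\psi(f)^T\overline{\Lambda_{\rm d}(\mathrm i\omega)\phi(f')}=0\qquad\text{for all }f,f'.
$$

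This would force $\Lambda_{\rm d}(\mathrm i\omega)=0$, a contradiction. By real analyticity, (9) holds on an open dense subset of the ball.

The two partial derivatives of $(\vartheta_i,\hat\vartheta_i)\mapsto f_i(\mathrm i\omega)$ are nonzero and have ratio $-(K_i+\mathrm i\omega\vartheta_i)/(K_i+\mathrm i\omega\hat\vartheta_i)$. This map is thus a local diffeomorphism from $\mathbb R^2$ to $\mathbb C$ wherever $\vartheta_i\ne\hat\vartheta_i$. An arbitrarily small change of the parameters of agents $2,\dots,N$ therefore puts $f$ in the dense set. A small change for agent 1 then realizes $f_1(f)$.

The roots $0,\pm\mathrm i\omega$ persist under these changes. Since (8) is of retarded type, its roots in the closed right half-plane are bounded uniformly under small changes of the parameters. Rouché's theorem shows that the three roots remain simple and that no others appear. ∎

Fix these masses and initial estimates. Let $X=(q,\xi,z)$, and let $X_t$ be its history on $[t-T,t]$, with the maximum norm. We use the spectral decomposition of linear retarded equations [13, Ch. 7], which gives two facts. The free motion decays exponentially on the spectral complement of the roots in $\operatorname{Re}p\ge0$. Under additive forcing $F_0(t)$, the coordinate of a simple root $p$ obeys $\dot a=pa+l^TF_0$, where $l\ne0$ is a left null vector of the characteristic matrix.

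For (8), this gives

$$
X_t=cE+2\operatorname{Re}(a\Phi)+Z,\qquad
\dot c=\mu_0\gamma^T\nu,\qquad \dot a=\mathrm i\omega a+\mu_1\psi^T\nu. \tag{11}
$$

Here $E=(1_N,\alpha1_N,0)$ is the translation mode, $\Phi$ is the eigenfunction with $\xi$-component $e^{\mathrm i\omega\theta}\phi$, and $Z$ is the stable part.

The constants $\mu_0$ and $\mu_1$ are nonzero. To see this, let $(l_1,l_2,l_3)$ be a left null vector of the three equations (8) at one of the three roots. The columns for $z$ and $v$ give

$$
l_2^T=pl_3^T(\hat\Theta p+K)^{-1},\qquad l_1^T=l_2^T(\Theta p+K)+l_3^T(\alpha I+\Lambda_{\rm av}(p)).
$$

Thus $l_3\ne0$, and the column for $q$ gives $l_3^T(F+\Lambda_{\rm av})=0$. The input enters as $l_3^T\nu$.

For $j\notin R$, take $\vartheta_j=\hat\vartheta_j(0)=1$ and start from rest at zero. Then $V_j\equiv0$, so $s_j\equiv0$ and $\xi_j$ obeys the $j$-th equation of (3).

*Proposition 3:* Suppose that every vertex has a path to $R$ in the union of $\mathcal G_S$. There are constants $P,t_*,\kappa,C,T_D>0$ with the following property. Put $t_k=t_*+kP$ for $k\in\mathbb N_0$. Let $A_k>0$ and $r_k\in\mathbb R$ satisfy

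$$
r_0=0,\qquad \Big|\ln\frac{A_{k+1}}{A_k}\Big|\le\kappa,\qquad |r_{k+1}-r_k|\le\kappa A_k,\qquad \sum_kA_k^2\le\kappa. \tag{12}
$$

Let $J\subseteq\mathbb N_0$, and assume one of two cases.

- (A) $\mathcal H=\mathcal G_S$ and $J=\mathbb N_0$. Put $r_k'=r_k$.
- (B) No graph of $\mathcal H$ has an edge entering $R$, $r_k=0$ for $k\in J$, and $A_{k+1}=A_k$ for $k\notin J$. Put $r_k'=0$.

Then there is a signal with dwell time $T_D$ that uses every graph of $\mathcal G_S$ during $[t_k,t_k+1]$ for each $k\in J$. Under this signal, the closed loop with controller (5) has a solution from rest such that $|q_i(0)|\le CA_0$ and, on each block $[t_k,t_{k+1}]$,

$$
|q_i-r_k|+|\xi_i-\alpha r_k|\le CA_k\quad(i\in R),\qquad |\xi_j-\alpha r_k'|\le CA_k\quad(j\notin R). \tag{13}
$$

*Proof:* The constant function $(q^0,\alpha q^0,0)$ solves (8) with $\nu=\alpha\Lambda_{\rm av}(0)q^0$. By (11), its oscillatory coordinate is $a=\mathrm i\mu_1\alpha\psi^T\Lambda_{\rm av}(0)q^0/\omega$. Using (9), scaling and translation, choose a real $q^0$ for which $|a|=1$ and $c=0$.

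Let $X^0$ solve (8) with this history and $\nu=0$. Put

$$
C_0=1+\sup_t\|X^0_t\|,\qquad C_1=2(2C_0+\alpha).
$$

Since the stable part of $X^0$ decays, $\|2\operatorname{Re}(a\Phi)\|\le C_0-1$ whenever $|a|=1$. Choose $P\ge n(T+2)$ to be a multiple of $2\pi/\omega$ over which the free motion shrinks every stable part by a factor of at least four.

*Step 1: one block with averaged weights.* Give graph $\sigma\in\mathcal H$ the weight

$$
\lambda_\sigma(t)=\frac{1-u(t)}{|\mathcal H|}+u(t)\mathbf 1_{\{\sigma=\sigma^*\}}.
$$

These weights sum to one and exceed $1/(2n_s)$ for small $u$. The resulting system is (8) with $\nu=-u\Lambda_{\rm d}\xi$.

Let $\epsilon>0$ be small, and consider an initial history with $a\ne0$ and $\|Z\|\le\sqrt\epsilon|a|$. By translation and scaling, assume $c=0$ and $|a|=1$. If $u=O(\epsilon)$, Gronwall's inequality shows that the solution differs from the free motion by $O(\epsilon)$ on $[0,P]$. Therefore

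$$
\xi(t)=2\operatorname{Re}(ae^{\mathrm i\omega t}\phi)+O(\sqrt\epsilon),\qquad t\in[-T,P].
$$

Denote values at time $P$ by a superscript $+$. Then $\|Z^+\|\le\sqrt\epsilon/4+O(\epsilon)$, and (11) gives

$$
\begin{aligned}
c^+&=\int_0^Pu\operatorname{Re}(b_1ae^{\mathrm i\omega t})\,dt+O(\epsilon^{3/2}),\\
a^+/a&=1+\int_0^Pu\,(b_0+b_2\bar a^2e^{-2\mathrm i\omega t})\,dt+O(\epsilon^{3/2}).
\end{aligned}
$$

Here $b_0$ is a constant and, by (9),

$$
b_1=-2\mu_0\gamma^T\Lambda_{\rm d}(\mathrm i\omega)\phi\ne0,\qquad
b_2=-\mu_1\psi^T\overline{\Lambda_{\rm d}(\mathrm i\omega)\phi}\ne0.
$$

For any signs $\varsigma_1,\varsigma_2$, take

$$
u(t)=\frac{2\epsilon}P\left[\varsigma_1\frac{\operatorname{Re}(b_1ae^{\mathrm i\omega t})}{|b_1|^2}
+\varsigma_2\frac{\operatorname{Re}(b_2\bar a^2e^{-2\mathrm i\omega t})}{|b_2|^2}\right].
$$

The second term is the classical parametric excitation at twice the natural frequency. Orthogonality over full periods gives

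$$
c^+=\varsigma_1\epsilon+O(\epsilon^{3/2}),\qquad a^+/a=1+\varsigma_2\epsilon+O(\epsilon^{3/2}).
$$

Fix a sufficiently small $\epsilon\le1/20$. Undoing the normalization, we obtain

$$
\begin{gathered}
\frac\epsilon2\le\varsigma_1\frac{c^+-c}{|a|}\le2\epsilon,\qquad
\frac\epsilon2\le\varsigma_2\ln\Big|\frac{a^+}a\Big|\le2\epsilon,\\
\|Z^+\|\le\sqrt\epsilon|a^+|,\qquad |X-cE|\le C_0|a|\ \text{ on }[-T,P].
\end{gathered} \tag{14}
$$

These inequalities hold with a positive margin that is uniform over the normalized histories.

*Step 2: one block with actual switching.* We use the standard chattering approximation of relaxed controls [14]. Divide $[0,P)$ into equal cells of length $\delta\le1$. In each cell, activate the graphs of $\mathcal H$ in turn, graph $\sigma$ for the time $\int_{\rm cell}\lambda_\sigma$.

A block may also be *joined*. In that case, the $n$ cells containing the times $l(T+2)$, $0\le l<n$, are replaced by cells in which each graph of $\mathcal G_S$ is active for the time $\delta/n_s$. We allow this only if

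$$
|\xi_j-\alpha c|\le2(C_1+\alpha)|a|\quad\text{on }[-T,0],\qquad j\notin R. \tag{15}
$$

In either case, $T_D=\delta/(2n_s)$ is a dwell time.

Until Step 5, clip the estimates used in the torques on $R$ to within $\delta$ of $\hat\vartheta^*_i$. Along any such trajectory of estimates, the equations are linear and translation invariant, so we may normalize as before. Outside the replaced cells they have the form $\dot X=\mathcal A_{\sigma}(\hat\vartheta)X_t$. The operator $\mathcal A_\sigma$ is affine in the estimates and, separately, in the weights. Its norm is bounded by a constant $L$ independent of $\delta$.

Call a history *admissible* if $a\ne0$, $\|Z\|\le\sqrt\epsilon|a|$, and it has Lipschitz constant at most $2LC_0|a|$. From a normalized admissible history, let $X^u$ be the solution of Step 1. Subtracting the integral equations gives

$$
|X(t)-X^u(t)|\le L\int_0^t\|X_\theta-X^u_\theta\|\,d\theta+O(\delta),
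$$

uniformly in the history. The remainder has three sources, each of size $O(\delta)$.

- The function $\mathbf 1_{\{\sigma(t)=\sigma\}}-\lambda_\sigma$ has zero integral on each unreplaced cell, and it multiplies the uniformly Lipschitz function $\mathcal A_\sigma(\hat\vartheta^*)X^u_t$.
- The estimates differ from $\hat\vartheta^*$ by at most $\delta$.
- The replaced cells have total length $n\delta$. On them, the right-hand sides are uniformly bounded by (15) and Gronwall's inequality for $X$ and the outside variables $\xi_j$.

Hence $X-X^u=O(\delta)$, and (14) holds for $X$ when $\delta$ is small. No replaced cell meets $[P-T,P]$, so there $|\dot X|\le LC_0|a|\le2LC_0|a^+|$. The final history is again admissible.

To start the process, choose a positive multiple $t_*$ of $P$ at which the stable part of $X^0$ has norm at most $\sqrt\epsilon/4$. Apply the same approximation on $[0,t_*]$, with $u=0$ and no replaced cells. For small $\delta$, the solution from $q^0$ satisfies $|X|\le C_0$. Its history at $t_*$ is admissible, with $|c|\le1$ and $1/2\le|a|\le2$. Fix such a $\delta$.

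*Step 3: the agents outside $R$.* Consider a joined block and constants $\xi^*$ and $Q$. Suppose that $|\xi_i-\xi^*|\le Q/2$ on $[-T,P]$ for $i\in R$, and $|\xi_j-\xi^*|\le Q$ on $[-T,0]$ for $j\notin R$. By the maximum principle, the functions $Q\pm(\xi_j-\xi^*)$ remain nonnegative. On $R$, they are at least $Q/2$.

Consecutive replaced cells are at least $T$ apart. Induction with (4) shows that, from the end of the $l$-th replaced cell until $P$, these functions exceed a fixed positive multiple of $Q$ at every vertex within distance $l$ of $R$. Thus, for some constant $\kappa_0>0$,

$$
|\xi_j-\xi^*|\le(1-\kappa_0)Q\quad\text{on }[P-T,P],\qquad j\notin R. \tag{16}
$$

*Step 4: induction over blocks.* Let $\kappa\le\min(\epsilon/8,\kappa_0/2)$, and start the agents of $R$ from rest at $A_0q^0$. We show that each $X_{t_k}$ is admissible and that its coordinates $a_k,c_k$ satisfy

$$
\tfrac12A_k\le|a_k|\le2A_k,\qquad |c_k-r_k|\le A_k,\qquad
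|\xi_j-\alpha r_k'|\le C_1A_k\ \text{ on }[t_k-T,t_k]\ \ (j\notin R). \tag{17}
$$

For $k=0$, this follows from Step 2 and the maximum principle.

Given (17), join block $k$ exactly when $k\in J$. Since then $r_k'=r_k$, condition (15) holds. Choose $\varsigma_1$ and $\varsigma_2$ as the signs of $r_k-c_k$ and $A_k-|a_k|$, breaking ties arbitrarily.

The first bound in (17) persists because $\kappa\le\epsilon/2$ and $2\epsilon+\kappa\le\ln2$. The coordinate $c$ takes a step in the direction of $r_k$, of size between $\epsilon A_k/4$ and $4\epsilon A_k$. Consequently,

$$
|c_{k+1}-r_{k+1}|\le(1-\epsilon/4+\kappa)A_k\le(1-\kappa)A_k\le A_{k+1}.
$$

By (14), we have $|\xi_i-\alpha r_k|\le C_1A_k/2$ on $[t_k-T,t_{k+1}]$ for $i\in R$. If $k\in J$, then (16) gives

$$
|\xi_j-\alpha r'_{k+1}|\le[(1-\kappa_0)C_1+\alpha\kappa]A_k\le C_1A_{k+1}
$$

on $[t_{k+1}-T,t_{k+1}]$ for $j\notin R$. If $k\notin J$, the outside agents receive nothing from $R$. The same bound then follows from the maximum principle and $A_{k+1}=A_k$. This proves (17), and (13) follows from (14) and the maximum principle.

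*Step 5: removal of the clipping.* For $i\in R$, both $s_i$ and $\dot z_i$ are $O(A_k)$ on block $k$, and $O(A_0)$ before $t_*$. Therefore

$$
\int_0^\infty|\dot{\hat\vartheta}_i|\,dt=\Gamma_i\int_0^\infty|\dot z_is_i|\,dt\le C_2\sum_kA_k^2\le C_2\kappa,
$$

where $C_2$ is independent of $\kappa$. Decrease $\kappa$ so that $C_2\kappa<\delta$. The clipping is then never active, and we have a solution of the original closed loop. ∎

*Proof of Theorem 1, part 3:* Let $\mathcal H$ be disconnected and nonconservative. Then $R\ne\mathcal V$, and by cut balance no graph of $\mathcal H$ has an edge entering $R$. Replacing $\beta$ by $\max(\beta,1)$, assume $\beta\ge1$.

For integers $0<k_1<k_2<\cdots$ and $\varepsilon_0>0$, define

$$
N_l=\Big\lfloor\frac{h(t_{k_l})}{4P}\Big\rfloor,\qquad I_l=\{k_l,\dots,k_l+2N_l\},\qquad H_l=\frac{\varepsilon_02^{-l}}{\sqrt{N_l}},
$$

$$
A_k=\max_lH_le^{-\kappa\operatorname{dist}(k,I_l)}.
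$$

Choose the $k_l$ successively so large that $N_l\ge1$, the sets $I_l$ are disjoint, $A_k=H_l$ on $I_l$, and $\beta(t)\le4^{-l}\sqrt{h(t)}$ for $t\ge t_{k_l}$. The requirement on $A_k$ can be met because $H_l$ decreases with $l$, and $H_l$ decays at most polynomially as $k_l$ grows. These choices do not depend on $\varepsilon_0$.

Set $r_k=\kappa H_l\min(k-k_l,\,k_l+2N_l-k)$ on $I_l$ and $r_k=0$ elsewhere. Let $J=\{k:r_k=0\}$. We have

$$
\sum_kA_k^2\le\sum_lH_l^2\Big(2N_l+\frac2{1-e^{-2\kappa}}\Big)=O(\varepsilon_0^2).
$$

Thus case (B) of Proposition 3 applies for all small $\varepsilon_0$, with initial positions of size $O(\varepsilon_0)$.

To check the gaps, take a large $t$ and let $k$ be the last element of $J$ with $t_k+1\le t$. Either $t-t_k<P+1$, or $k=k_l$ and $t-t_k<2N_lP+1\le h(t_{k_l})/2+1$. In both cases, $[t_k,t_k+1]\subseteq[t-h(t),t]$. Hence the gaps are bounded by $h$.

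At $t=t_{k_l+N_l}\le2t_{k_l}$, we have $h(t)\le2h(t_{k_l})\le16PN_l$. It follows that

$$
r_{k_l+N_l}=\kappa\varepsilon_02^{-l}\sqrt{N_l}\ge\frac{\kappa\varepsilon_0}{4\sqrt P}\,2^l\beta(t).
$$

By (13), the positions in $R$ are within a bounded distance of this value. Outside $R$, the variables $\xi_j$ are bounded, and hence so are the positions. Letting $l\to\infty$ completes the proof. ∎

*Proof of Theorem 2:* If $\mathcal G_S$ is conservative, then $\sum_i\gamma_i\eta_i+\mathcal I[\xi]$ is constant by (2) and (6). Under consensus, $\dot q$ and $\dot z$ are bounded, so $s\to0$. The constant therefore equals

$$
\alpha\Big(\sum_i\gamma_i+\mathcal I[1_n]\Big)q_1(t)+o(1).
$$

The coefficient is a positive constant, so the positions converge.

Otherwise, take $\mathcal H=\mathcal G_S$. Its unique root component is reachable from every vertex. The increments of $r(t_k)$ are square-summable, so $r(t_k)=o(\sqrt k)$. Put $r_k=k\,r(t_{k_0})/k_0$ for $k\le k_0$ and $r_k=r(t_k)$ afterwards. Then $\sum_k|r_{k+1}-r_k|^2\to0$ as $k_0\to\infty$. Define

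$$
A_k=\varepsilon_0e^{-\kappa k}+\kappa^{-1}\sum_je^{-\kappa|k-j|}|r_{j+1}-r_j|.
$$

By Young's convolution inequality, (12) holds for large $k_0$ and small $\varepsilon_0$. Case (A) of Proposition 3 gives $\xi_i-\alpha r\to0$ for every $i$. Finally,

$$
\tfrac d{dt}(q_i-r)=-\alpha(q_i-r)+(\xi_i-\alpha r)-\dot r
$$

gives $q_i-r\to0$, and thus $\dot q_i=\xi_i-\alpha q_i\to0$. ∎

*Remark 2:* The failures are caused by the parameter uncertainty. With exact initial estimates and a start from rest, $s\equiv0$. Lemma 1 then gives consensus under the very signals constructed for Theorem 1.

*Remark 3:* The estimate $s\in\mathcal L_2$ cannot in general be improved to a smaller exponent. If $s\in\mathcal L_p$ with $1\le p<2$, using Hölder's inequality in Proposition 1 yields disagreement $o(h^{1-1/p})$. The solution constructed for $\beta=\sqrt h/\ln h$ violates all of these bounds.

## V. Examples

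*Example 1 (arbitrarily small delay):* Consider three systems and three undirected graphs with unit weights. Graph $\mathcal G_1$ has only the link $\{1,2\}$, graph $\mathcal G_2$ has only the link $\{2,3\}$, and $\mathcal G_3$ has no links. Without delay, every recurrently connected signal gives consensus and convergent positions.

With any common delay $T_c>0$, the disconnected family $\{\mathcal G_1,\mathcal G_3\}$ is nonconservative. The disagreement can then be unbounded with gaps bounded by $\ln\ln t$. Removing $\mathcal G_3$ restores consensus for every delay, because a single graph is always conservative.

The failure here does not require negative mass estimates. For $R=\{1,2\}$, we have $S(p)=\tfrac12-e^{-2pT_c}/(4p+2)$, and hence

$$
1+B'(0)=2+T_c-\alpha(2+2T_c+T_c^2).
$$

This is negative when $\alpha\ge1$. By (10) and Step 5, all estimates then stay positive if $\omega$, the perturbation in Proposition 2 and $\delta$ are chosen small enough.

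*Example 2 (no delay and permanent connectivity):* Let two systems switch between $(w_{12},w_{21})=(1,2)$ and $(2,1)$, without delay. Both graphs are strongly connected. Their left kernels are spanned by $(2,1)$ and $(1,2)$, so the family is nonconservative. By Theorem 2, two point masses can reach consensus while asymptotically following $(1+t)^{1/3}$, or $\sin\ln(1+t)$. The signals satisfy the hypotheses of [1, Theorem 1], so that theorem cannot be strengthened to convergence, or even boundedness, of the positions.

## VI. Conclusion

For finite sets of cut-balanced graphs with constant delays, the controller of [1] can dispense with uniform connectivity exactly when every disconnected family is conservative. Otherwise, no unbounded growth of the gaps is safe, and $o(\sqrt h)$ is the best general bound on the disagreement. For directed graphs whose union has a spanning tree, conservation by the whole set decides whether consensus implies convergence of the positions.

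The lower bounds concern this particular controller. They use specially chosen masses, a large initial estimation error and a dwell time that may be small. It remains open whether they persist for every prescribed dwell time, and what replaces Theorem 1 without cut balance.
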